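\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\RR}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\allowdisplaybreaks

\begin{document}

\title{On the Excitation Needed for Composite Adaptive Finite-Time Regulation of Euler--Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much excitation the composite adaptive finite-time controller of Cruz-Zavala, Moreno and Lor\'ia needs, and how much its closed loop supplies. As they do, we take the position gain of the adaptation law to be small. First, we regard the excitation level $\zeta(t)$ as a given signal. If the gravity regressor is not injective at the set-point, the regulation and parameter errors vanish in finite time from every initial state if and only if $\zeta$ is not integrable. If it is injective, they do so for every value of the indirect adaptation gain if and only if $\limsup_{t\to\infty}t^{b/2}\int_t^\infty\zeta=\infty$, where $b$ is the damping exponent. For one unknown gravity parameter, we find the critical constant at the borderline decay $t^{-1-b/2}$. Second, we let the loop generate $\zeta$ through the least-squares or the Kreisselmeier extension, started with empty memory, at a set-point where the regressor is nonzero. The settling time is then unbounded on every neighborhood of the equilibrium. With Kreisselmeier's extension, and under an inequality on the exponents that the original example satisfies, a set of initial states of density one at the equilibrium never settles. From these states the position error has exact order $t^{-1/(1-a)}$, where $a$ is the proportional exponent.
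\end{abstract}

\section{Introduction}

Proportional--Derivative (PD) feedback with fractional powers brings a fully actuated Euler--Lagrange (EL) system to a set-point in Finite Time (FT), provided that gravity is compensated exactly \cite{Hong}. Unknown gravity, in turn, can be handled by linear PD feedback and Tomei's direct adaptation law, which requires no excitation \cite{Tomei}. Combining the two properties is harder. The direct FT designs of \cite{Zimenko}, for example, use a regressor that vanishes at the target, and the gravity regressor usually does not.

One way forward is composite adaptation \cite{SlotineLi} with Dynamic Regressor Extension and Mixing (DREM) \cite{DREM}. DREM estimators with fractional powers converge in FT if the excitation is strong enough on a finite interval \cite{Wang}, and the least-squares extension retains any interval excitation that it receives \cite{LS}. Composite DREM tracking controllers for robots appear in \cite{Arteaga,Cervantes}. For regulation, Cruz-Zavala, Moreno and Lor\'ia \cite{CML} join the FT-PD feedback, a law of Tomei's type and an FT DREM term. They obtain asymptotic regulation, with no rate, for arbitrary excitation. They obtain FT convergence, uniformly on balls of initial states, under either of two excitation hypotheses.

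Those hypotheses are sufficient conditions, and they concern a signal that the loop itself produces. It is known that state-dependent excitation calls for care with uniformity \cite{LoriaPanteley}, and that an adaptive regulator has little to learn from near its target \cite{Karafyllis}. However, we know of no necessary excitation condition for this loop, nor of any description of its solutions when the excitation is too weak.

This paper provides both, under a small-gain condition of the kind used in \cite{CML}. Proposition~\ref{prop:exc} locates the excitation threshold. When the gravity regressor is injective at the set-point, some integrable excitation levels suffice, although they would not suffice for the DREM term alone. The reason is that the loop reduces to a Riccati-type equation, to which we adapt the oscillation arguments of Hille and Nehari \cite{Hille,Nehari} in their half-linear form \cite{DoslyRehak}. Propositions~\ref{prop:alt} and~\ref{prop:small} concern the excitation that the loop generates from an empty memory, at a set-point where the regressor is nonzero. They identify a power-law tail whose possible leading coefficients do not depend on the inertia, the damping or the initial state. They also show that the settling time is unbounded near the equilibrium.

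A small step shows the effect most clearly. Let it have size $\varepsilon$ and a generic direction, and let the initial parameter estimate be \emph{exact}. With adaptation switched off, the error settles in time $O(\varepsilon^{(1-a)/2})$. With adaptation on, and under the inequality $\nu>1$ on the exponents (see \eqref{nu}), the least-squares scheme takes at least a negative power of $\varepsilon$, and the Kreisselmeier scheme never settles.

Sections~\ref{sec:model} and~\ref{sec:loop} describe the plant and the controller. Section~\ref{sec:main} contains the main statements and their proofs, which rest on five claims proved in Appendix~\ref{app}. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} concludes.

\medskip\noindent{\bf Notation.} The vector $\sg{y}{c}$ has entries $|y_i|^c\operatorname{sign}(y_i)$, and $\tanh$ acts entrywise. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. We write $f\lesssim g$ if $f\le cg$, and $f\asymp g$ if also $g\lesssim f$. The positive constants $c$, $c'$ may change from line to line. They may depend on the plant, the gains, a bound on the state and the data fixed in a statement, but not on time.

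\section{Model and problem statement}\label{sec:model}

The plant is the EL system with $n$ degrees of freedom
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q+\Psi(q)\theta_U=\tau,\qquad \dot M=C+C^\top .
\end{equation}
Its inertia matrix is $M=\sum_{k=1}^{\imath}M_k(q)\theta_{Mk}$ and its potential energy is $\sum_{k=1}^{\jmath}U_k(q)\theta_{Uk}$. All the $\theta_{Mk}$ and $\theta_{Uk}$ are unknown constants, and $\imath,\jmath\ge1$. We put $U:=[U_1\ \cdots\ U_\jmath]^\top$ and $\Psi:=[\nabla U_1\ \cdots\ \nabla U_\jmath]$.

\begin{assumption}\label{ass:plant}
The functions $M_k$ and $U_k$ are smooth. For some $\mu_m,\mu_M,L_c>0$, we have $\mu_mI\le M(q)\le\mu_MI$ and $\|C(q,\dot q)\|\le L_c|\dot q|$ everywhere.
\end{assumption}

Given a set-point $q_d$, let $e:=q-q_d$, $v:=\dot q$ and $\Psi_d:=\Psi(q_d)$. The control law of \cite{CML} is
\begin{equation}\label{ctrl}
\tau=-P\sg{e}{a}-D\sg{v}{b}-D_Lv+\Psi(q)\hat\theta_U,\qquad 0<a<1,\quad b=\frac{2a}{1+a}.
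\end{equation}
Let $\tth:=\hat\theta_U-\theta_U$ and $x:=(e,v,\tth)$. We call the closed loop \emph{FT attractive} if every solution starting at $t=0$ satisfies $x(t)=0$ for all large $t$. The \emph{settling time} of a solution refers to the position alone:
\[
T:=\inf\{t\ge0:\ e\equiv0\text{ on }[t,\infty)\}\in[0,\infty].
\]
Our problem is to find which excitation makes the loop FT attractive, and how $e$ and $T$ behave when the loop must excite itself. We do not assume that solutions are unique. A statement about an initial state applies to all solutions issuing from it.

\section{The composite adaptive loop}\label{sec:loop}

The adaptation law of \cite{CML} can be written as
\[
\dot{\hat\theta}_U=-K\Psi(q)^\top[\kappa\tanh(e)+v]-\frac{\sg{\Delta}{d}}{1+|\Delta|^{b+d}}\,K\Upsilon\sg{\Delta\hat\theta_U-Y_U}{b},\qquad d>0 .
\]
In the notation used there, $K=(\gamma_1+\gamma_2)\Gamma$ and $\kappa=\gamma_1d_1/(\gamma_1+\gamma_2)$. The first term is the direct one and the second is the indirect one. DREM computes the scalar $\Delta$ and the vector $Y_U=\Delta\theta_U$ from measurements. Hence the closed loop is
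\begin{subequations}\label{cl}
\begin{align}
\dot e&=v,\label{cla}\\
M(q)\dot v+C(q,v)v&=-P\sg{e}{a}-D\sg{v}{b}-D_Lv+\Psi(q)\tth,\label{clb}\\
\dot{\tth}&=-K\Psi(q)^\top[\kappa\tanh(e)+v]-\zeta(t)K\Upsilon\sg{\tth}{b},\label{clc}
\end{align}
\end{subequations}
where $\zeta:=|\Delta|^{b+d}/(1+|\Delta|^{b+d})$ is the \emph{excitation level}.

\begin{assumption}\label{ass:gains}
The matrices $P,D,D_L,K,\Upsilon$ are diagonal and positive definite, and $0<\kappa\le\kappa^*$, with $\kappa^*$ as in Claim~\ref{cl:V} below.
\end{assumption}

Assumptions~\ref{ass:plant} and~\ref{ass:gains} hold throughout. We now recall how $\Delta$ is generated.

\smallskip\noindent{\bf Filtered regressor.} Let $\dot\Omega=-\lambda_1\Omega+\lambda_0\mathcal Y$ with $\Omega(0)=0$ and $\lambda_0,\lambda_1>0$. The matrix $\mathcal Y$ has $\imath$ inertia columns followed by $\jmath$ gravity columns. In the force-balance parameterization these are
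\[
\tfrac{\rm d}{{\rm d}t}(M_kv)-\tfrac12\nabla_q(v^\top M_kv)\qquad\text{and}\qquad\nabla U_k .
\]
In the power-balance parameterization they are the scalars $\frac{\rm d}{{\rm d}t}(\frac12v^\top M_kv)$ and $\nabla U_k^\top v$. Everything below holds for both.

\smallskip\noindent{\bf Least-squares extension} \cite{LS}. With $\alpha_0,\beta_0,f_0>0$ and $F_M\ge1/f_0$,
\begin{equation}\label{LS}
\begin{gathered}
\dot F=-\alpha_0F\Omega^\top\Omega F+\beta F,\qquad \dot z=-\beta z,\qquad \beta=\beta_0(1-\|F\|/F_M),\\
F(0)=I/f_0,\qquad z(0)=1,\qquad \Phi=I-zf_0F,\qquad\Delta=\det\Phi .
\end{gathered}
\end{equation}

\noindent{\bf Kreisselmeier's extension} \cite{Kreis}. With $\lambda_2,\lambda_3>0$,
\begin{equation}\label{Kr}
\dot\Phi=-\lambda_2\Phi+\lambda_3\Omega^\top\Omega,\qquad\Phi(0)=0,\qquad\Delta=\det\Phi .
\end{equation}
These initial values say that the estimator has no data from before $t=0$.

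\section{Convergence analysis}\label{sec:main}

\subsection{Two time scales}

In this subsection and the next, $\zeta:[0,\infty)\to[0,1]$ is any continuous function. Define
\begin{align*}
E&:=\tfrac1{1+a}e^\top P\sg{e}{a}+\tfrac12v^\top M(q)v,\\
V&:=E+\kappa\tanh(e)^\top M(q)v+\kappa\textstyle\sum_iD_{Li}\ln\cosh e_i+\tfrac12\tth^\top K^{-1}\tth .
\end{align*}
The first claim is essentially \cite[Propositions 1 and 2]{CML}. We include a short proof for completeness.

\begin{claim}\label{cl:V}
There is $\kappa^*>0$, independent of $K$, $\Upsilon$ and $\zeta$, such that for $0<\kappa\le\kappa^*$ we have $V\asymp|e|^{1+a}+|v|^2+|\tth|^2$ and
\begin{equation}\label{Vdot}
\dot V\le-c\big[\tanh(e)^\top\sg{e}{a}+|v|^{1+b}+|v|^2+\zeta|\tth|^{1+b}\big].
\end{equation}
Every solution of \eqref{cl} extends, forward and backward, to $[0,\infty)$. It is bounded, and $e$, $v$ and $\Psi_d\tth$ tend to zero.
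\end{claim}

The velocity term in \eqref{clc} is a total derivative. We remove it by setting
\[
\vartheta:=\tth+K[U(q)-U(q_d)],\qquad \xi:=\Psi_d\vartheta,
\]
which gives
\begin{equation}\label{slow}
\dot\vartheta=-\kappa K\Psi(q)^\top\tanh(e)-\zeta K\Upsilon\sg{\tth}{b}.
\end{equation}
Up to $O(|e|)$, the vector $\xi$ is the uncompensated gravity torque, and $\xi\to0$ by Claim~\ref{cl:V}. The proportional action balances this torque at the position error
\[
h(\xi):=\sg{P^{-1}\xi}{1/a}.
\]
The next two claims show that, near the set-point, $(e,v)$ follows $(h(\xi),0)$. Put $\sigma:=1/b>1$, and note that
\begin{equation}\label{exps}
1/a=2\sigma-1,\qquad 2-\sigma<b<1<1/a .
\end{equation}
Let $\rho:=|e|^a+|v|^b$. For a constant $k>0$, let
\[
W:=E^{3/2}+k\,(\sg{e}{1+a})^\top M(q)v,\qquad R:=W^{b/3}.
\]
The cross term in $W$ is taken from \cite{CML}. Part (i) below is an input-to-state estimate of the kind familiar for homogeneous systems \cite{Bernuau}.

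\begin{claim}\label{cl:fast}
For $k$ small enough, $R\asymp\rho$; in particular, $|e|\lesssim R^{1/a}$ and $|v|\lesssim R^\sigma$. For each $\Theta>0$ there are $L,c_0,\delta_0>0$ with the following properties.
\begin{itemize}
\item[(i)] If $|\tth|\le\Theta$, $0<R\le\delta_0$ and $R\ge L|\xi|$, then $\dot R\le-2c_0R^{2-\sigma}$.
\item[(ii)] Let $|\tth|\le\Theta$ and $R\le\delta_0$ on an interval starting at $t_0$. Let $g\ge L|\xi|$ be locally Lipschitz there, with $\dot g\ge-c_0R^{2-\sigma}$ almost everywhere on $\{R>g\}$. On this interval, $R$ decreases until the inequality $R\le g$ first holds, and that inequality then persists. It holds whenever $t-t_0\ge R(t_0)^{\sigma-1}/[2c_0(\sigma-1)]$.
\end{itemize}
\end{claim}

\begin{claim}\label{cl:follow}
For all $\Theta,\Lambda,\epsilon>0$ there is $\delta>0$ such that, if a solution satisfies
\[
|\tth|\le\Theta,\qquad0<|\xi|\le\delta,\qquad R\le\Lambda|\xi|,\qquad|\dot\xi|\le\delta|\xi|^{2-\sigma}\qquad\text{on }[t-1,t],
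\]
then $|e(t)-h(\xi(t))|\le\epsilon|\xi(t)|^{1/a}$.
\end{claim}

\subsection{The excitation that the loop needs}

We measure the remaining excitation by the following numbers in $[0,\infty]$:
\[
\underline Z:=\liminf_{t\to\infty}\,t^{b/2}\!\int_t^\infty\!\zeta(s)\,{\rm d}s,\qquad
\overline Z:=\limsup_{t\to\infty}\,t^{b/2}\!\int_t^\infty\!\zeta(s)\,{\rm d}s .
\]
On the ellipsoid $\{y\in\RR^\jmath:y^\top K^{-1}y=1\}$, let $A_-$ and $A_+$ be the minimum and maximum of $(1-b)\kappa(\Psi_dy)^\top h(\Psi_dy)$. Let $B_-$ and $B_+$ be those of $(1-b)y^\top\Upsilon\sg{y}{b}$. All four are positive if $\Psi_d$ is injective. Finally, let
\[
H(A,B):=\frac1B\Big(\frac b{2A}\Big)^{b/2},\qquad c_b:=\frac2{2+b}\Big(\frac b{2+b}\Big)^{b/2}.
\]

\begin{proposition}[Excitation threshold]\label{prop:exc}
Consider \eqref{cl} with a given continuous $\zeta:[0,\infty)\to[0,1]$.
\begin{itemize}
\item[(i)] If $\int_0^\infty\zeta=\infty$, the loop is FT attractive. If $\Psi_d$ is not injective, this condition is also necessary.
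\item[(ii)] Let $\Psi_d$ be injective. The loop is FT attractive if
\[
\overline Z>H(A_-,B_-)\qquad\text{or}\qquad\underline Z>c_bH(A_-,B_-).
\]
If $\overline Z<c_bH(A_+,B_+)$, some solution has $T=\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $r:=(\vartheta^\top K^{-1}\vartheta)^{1/2}$. Take $\Theta=1$ in Claim~\ref{cl:fast}, and choose $\Lambda$ so that $\Lambda r\ge L|\xi|$ identically. If $x$ is small and $R>\Lambda r$, then $|\tth|\lesssim r+|e|\lesssim R$. By \eqref{slow} and \eqref{exps}, $|\dot\vartheta|\lesssim R^b=o(R^{2-\sigma})$ there. So Claim~\ref{cl:fast}(ii) applies with $g=\Lambda r$: a solution that stays close enough to the origin enters the set
\[
\mathcal C:=\{R\le\Lambda r\}
\]
in finite time and never leaves it. In $\mathcal C$, near the origin,
\begin{equation}\label{incone}
|e|\lesssim r^{1/a},\qquad\tth=\vartheta+O(r^{1/a}),\qquad V\asymp r^2\asymp|\tth|^2 .
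\end{equation}

\emph{Part (i).} Let $\int_0^\infty\zeta=\infty$. Since $e,v\to0$, a positive limit of $V$ would eventually keep $|\tth|$ away from zero, contradicting \eqref{Vdot}. Thus $x\to0$, and eventually $x\in\mathcal C$. Then $\dot V\le-c\zeta V^{(1+b)/2}$, so $V$ reaches zero in finite time.

Now let $\int_0^\infty\zeta<\infty$, and let $\Psi_d\omega=0$ with $|\omega|=1$. Take a solution with $x(t_0)=(0,0,\varepsilon\omega)$, where $\varepsilon>0$ is small. Claim~\ref{cl:V} gives $|\tth|\lesssim\varepsilon$ and $|e|\le1$ for $t\ge t_0$, as well as $\int_{t_0}^\infty|e|^2\lesssim\varepsilon^2$. Since $|\Psi(q)\omega|\lesssim|e|$, equation \eqref{slow} yields
\[
\omega^\top K^{-1}\vartheta(t)\ge\varepsilon\,\omega^\top K^{-1}\omega-c\varepsilon^2-c\varepsilon^b\int_{t_0}^\infty\zeta,\qquad t\ge t_0 .
\]
The right-hand side is positive if we choose first $\varepsilon$ small and then $t_0$ large. This solution, extended back to $t=0$, does not tend to zero.

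\emph{Part (ii): reduction.} Here $|\xi|\asymp r$, and $x\to0$ along every solution. Put $u:=r^{1-b}$ and $p:=1+2/b$, so that $r^{1/a-b}=u^p$. For $r>0$, \eqref{slow} gives
\[
\dot u=-(1-b)\,r^{-1-b}\big[\kappa(\Psi(q)\vartheta)^\top\tanh(e)+\zeta\,\vartheta^\top\Upsilon\sg{\tth}{b}\big].
\]
Hence, in $\mathcal C\setminus\{0\}$ near the origin,
\begin{equation}\label{crude}
|\dot u|\lesssim u^p+\zeta,\qquad|\dot\xi|\lesssim|\xi|^b=o(|\xi|^{2-\sigma}).
\end{equation}
Fix positive numbers $A'<A_-$, $B'<B_-$, $A''>A_+$ and $B''>B_+$. Claim~\ref{cl:follow} and \eqref{incone} allow us to replace $\tanh(e)$, $\Psi(q)\vartheta$ and $\sg{\tth}{b}$ by $h(\xi)$, $\xi$ and $\sg{\vartheta}{b}$, with arbitrarily small relative errors. Therefore there is a neighborhood $\mathcal N$ of the origin such that
\begin{equation}\label{ric}
-A''u^p-B''\zeta\le\dot u\le-A'u^p-B'\zeta
\end{equation}
at every time $t$ for which $x([t-1,t])\subset\mathcal N\cap\mathcal C\setminus\{0\}$.

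\emph{Part (ii): sufficiency.} By Claim~\ref{cl:V}, a solution that reaches the origin stays there. Suppose that some solution never reaches it. Then \eqref{ric} holds for all $t$ beyond some $t_1$, with $u>0$ and $u\to0$. Integration gives
\[
u(t)^{-2/b}\ge\frac{2A'}b(t-t_1),\qquad u(t)\ge A'\int_t^\infty u^p+B'\int_t^\infty\zeta .
\]
Consequently $B'\overline Z\le\limsup t^{b/2}u\le(b/2A')^{b/2}$. Let $y:=\liminf t^{b/2}u$, which is finite. As $pb/2=1+b/2$, the second inequality also gives $y\ge(2A'/b)y^p+B'\underline Z$. Elementary calculus shows that
\begin{equation}\label{max}
\max_{y\ge0}\Big[y-\frac{2A}by^p\Big]=c_b\Big(\frac b{2A}\Big)^{b/2}.
\end{equation}
Letting $A'\to A_-$ and $B'\to B_-$, we get $\overline Z\le H(A_-,B_-)$ and $\underline Z\le c_bH(A_-,B_-)$. This proves sufficiency.

\emph{Part (ii): necessity.} Choose $A''$ and $B''$ so that $\overline Z<c_bH(A'',B'')$, and let $y_0$ be the maximizer in \eqref{max} for $A=A''$. The positive function
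\[
\ell(t):=\frac{2A''}by_0^p\,t^{-b/2}+B''\int_t^\infty\zeta
\]
is at most $y_0t^{-b/2}$ for large $t$. For such $t$, it follows that $\dot\ell\le-A''\ell^p-B''\zeta$.

Fix $\tth_0\ne0$ so small that solutions with $x(t_0)=(0,0,\tth_0)$ stay in $\mathcal N\cap\mathcal C$ for $t\ge t_0$, whatever $t_0$ is. By \eqref{crude}, $\dot u\ge-c(u+\zeta)$ while $u>0$. So on $[t_0,t_0+1]$ we have $u\ge\ex^{-c}u(t_0)-c\int_{t_0}^\infty\zeta$, which exceeds $\ell(t_0+1)$ if $t_0$ is large. By \eqref{ric} and the comparison lemma, $u\ge\ell>0$ on $[t_0+1,\infty)$. Extend this solution back to $t=0$. If it had $T<\infty$, then \eqref{clb} would give $\Psi_d\tth=0$, and hence $x=0$, after time $T$. Thus $T=\infty$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\Psi_d$ be injective and let $\zeta$ be given.
\begin{itemize}
\item[(i)] The loop is FT attractive for every gain $\Upsilon$ if and only if $\overline Z=\infty$. It is FT attractive for some $\Upsilon$ if and only if $\overline Z>0$.
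\item[(ii)] Let $\jmath=1$ and $t^{1+b/2}\zeta(t)\to\zeta_0$, and put $\zeta^*:=\frac b2c_bH(A_+,B_+)$. The loop is FT attractive if $\zeta_0>\zeta^*$, and it is not if $\zeta_0<\zeta^*$.
\end{itemize}
\end{corollary}

\begin{proof}
Scaling $\Upsilon$ scales $B_\pm$ by the same factor and leaves $A_\pm$ and $\kappa^*$ unchanged, which gives (i). In (ii), $A_-=A_+$, $B_-=B_+$ and $\underline Z=\overline Z=2\zeta_0/b$.
\end{proof}

\begin{remark}
The sufficiency of $\int_0^\infty\zeta=\infty$ can also be read off the inequality stated in \cite[Claim 2]{CML}. For the indirect term alone, $\dot\tth=-\zeta K\Upsilon\sg{\tth}{b}$, integration shows that this condition is also necessary. Corollary~\ref{cor:iff} therefore measures how much excitation the composite structure saves. Formally setting $b=2$ in $c_b$ gives Hille's constant $1/4$.
\end{remark}

\subsection{The excitation that the loop supplies}

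We now let \eqref{LS} or \eqref{Kr} generate $\Delta$. Along each solution, $\zeta$ is continuous and takes values in $[0,1]$. So Claims~\ref{cl:V}--\ref{cl:follow} and the sufficient conditions of Proposition~\ref{prop:exc} apply to it. Define
\begin{equation}\label{nu}
\nu:=\imath(1+a)(b+d),\qquad\nu_0:=\imath(1+\sigma)(b+d).
\end{equation}
We always have $\nu_0>1$. Since $\nu=2a\imath+(1+a)d\imath$, we have $\nu>1$ whenever $2a\imath\ge1$ or $d\imath\ge1$.

The recent size of the motion is recorded by
\[
m(t):=\max_{0\le s\le t}\ex^{-\lambda(t-s)}R(s).
\]
For \eqref{Kr} we take $\lambda:=\frac b4\min\{\lambda_1,\lambda_2\}$; otherwise any $\lambda>0$ will do.

\begin{claim}\label{cl:exc}
For both extensions,
\begin{equation}\label{Dbound}
0\le\Delta(t)\lesssim\Big(|v(0)|^2+\int_0^t|v|^2\Big)^{\imath}.
\end{equation}
For \eqref{LS}, $\Delta$ is nondecreasing. For \eqref{Kr}, $\zeta\lesssim m^{\nu/a}$.
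\end{claim}

From now on, let $\Psi_d\ne0$. Put $S:=\Psi_dK\Psi_d^\top$ and
\begin{equation}\label{Eset}
\mathcal E:=\big\{\eta\in\RR^n\setminus\{0\}:\ aP\sg{\eta}{a}=(1-a)\kappa S\eta\big\}.
\end{equation}
This set involves neither the inertia nor the damping. We call a solution \emph{slow} if
\[
\operatorname{dist}\big(t^{1/(1-a)}e(t),\mathcal E\big)\to0\qquad\text{as }t\to\infty .
\]
Appendix~\ref{app:trap} shows that $\mathcal E$ is nonempty and compact. Hence a slow solution has $|e(t)|\asymp t^{-1/(1-a)}$ for large $t$, and $T=\infty$.

The last claim says that a solution is slow once its uncompensated torque is comparable to its recent motion.

\begin{claim}\label{cl:trap}
Let $\Theta,c_1>0$, $\mu>1/a$ and $\Lambda\ge L$. There is $\delta>0$ with the following property. Suppose that a solution of \eqref{cl} satisfies
\[
|\tth|\le\Theta,\qquad R+|\xi|\le\delta,\qquad\zeta\le c_1m^\mu\qquad\text{for all }t\ge t_1 .
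\]
If $\xi(t_1)\ne0$ and $m(t_1)\le\Lambda|\xi(t_1)|$, then the solution is slow.
\end{claim}

\begin{proposition}[Fast or slow]\label{prop:alt}
Let $\Psi_d\ne0$, and consider any solution of \eqref{cl}.
\begin{itemize}
\item[(i)] If $\zeta\equiv0$, then either $T<\infty$ or the solution is slow.
\item[(ii)] The same alternative holds with the extension \eqref{LS}. In this case, slow solutions have $\Delta\equiv0$.
\item[(iii)] With the extension \eqref{Kr} and $\nu>1$, either $|e|^a+|v|^b=O(\ex^{-\lambda t})$ or the solution is slow.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Theta$ bound $|\tth|$, and recall that $R+|\xi|\to0$.

(i) Suppose that $\xi(t_1)\ne0$ and $R(t_1)\le L|\xi(t_1)|$ for arbitrarily large $t_1$. The system is autonomous, so we may take such a $t_1$ as the initial time. Then $m(t_1)=R(t_1)$, and Claim~\ref{cl:trap} shows that the solution is slow. Otherwise, $R\ge L|\xi|$ for all large $t$. By Claim~\ref{cl:fast}(i), $R$ then reaches zero in finite time and stays there.

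(ii) By Claim~\ref{cl:exc}, either $\Delta\equiv0$ or $\int_0^\infty\zeta=\infty$. Apply part (i) in the first case and Proposition~\ref{prop:exc}(i) in the second.

(iii) Suppose that the solution is not slow. Claims~\ref{cl:exc} and~\ref{cl:trap}, with $\mu=\nu/a$, give $m\ge L|\xi|$ for all large $t$. At any large time with $R=m>0$, Claim~\ref{cl:fast}(i) therefore gives $\dot R\le-2c_0R^{2-\sigma}<-\lambda R$. So $\ex^{\lambda t}R$ has a negative derivative whenever it is positive and equals its running maximum $\ex^{\lambda t}m$. That maximum is thus eventually constant, and $R=O(\ex^{-\lambda t})$.
\end{proof}

\begin{remark}
Let $\zeta\equiv0$ and let $\Psi_d$ be injective. For the linear feedback $a=b=1$, the proof of Claim~\ref{cl:V} applies to the linearization of \eqref{cl}, so the origin is locally exponentially stable for small $\kappa$. The power-law tail is therefore caused by the fractional-power feedback. It holds the error at $|e|\asymp|\xi|^{1/a}\ll|\xi|$, which leaves the direct term very little to integrate.
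\end{remark}

We next determine what happens near the equilibrium. For $N>0$, define the cone
\[
\mathcal K_N:=\{x\ne0:\ |x|\le N|\Psi_d\tth+Se|\}.
\]

\begin{proposition}[Small errors settle late or never]\label{prop:small}
Let $\Psi_d\ne0$, and consider \eqref{cl} with either \eqref{LS} or \eqref{Kr}.
\begin{itemize}
\item[(i)] Fix $\tth_*$ with $\Psi_d\tth_*\ne0$, and let $x(0)=(0,0,\varepsilon\tth_*)$. For all small $\varepsilon>0$,
\[
T\ge c\,\varepsilon^{1-\min\{\nu_0,1/a\}}.
\]
In particular, $T$ is unbounded on every neighborhood of $x=0$.
\item[(ii)] Let $\nu>1$ and fix $N$. For all sufficiently small $x(0)\in\mathcal K_N$,
\[
T\ge c\,|x(0)|^{1-\min\{\nu,1/a\}}.
\]
\item[(iii)] Let $\nu>1$, fix $N$, and use \eqref{Kr}. Every solution with sufficiently small $x(0)\in\mathcal K_N$ is slow. Hence the initial states that give only slow solutions contain a set of Lebesgue density one at $x=0$.
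\end{itemize}
\end{proposition}

\begin{proof}
Let $s_0:=|\xi(0)|$. Since $\xi=\Psi_d\tth+Se+O(|e|^2)$, in all three cases
\[
s_0\asymp|x(0)|,\qquad R(0)\lesssim s_0^a,\qquad V(0)\lesssim s_0^{1+a}.
\]
By Claim~\ref{cl:V}, $\sup_{t\ge0}|x(t)|$ is as small as we wish when $s_0$ is small. We take $\Theta=1$.

Let $t_*$ be the first time at which $|\xi|$ leaves the interval $(s_0/2,2s_0)$. It is finite because $\xi\to0$. By \eqref{clb}, $\xi$ vanishes after the settling time, so $T\ge t_*$. Claim~\ref{cl:fast}(ii), with $g=2Ls_0$, shows that for $t\le t_*$
\begin{equation}\label{layer}
R(t)\le\max\{R(0),2Ls_0\},\qquad\text{and}\qquad R(t)\le2Ls_0\ \text{ if }t\ge t_f .
\end{equation}
Here $t_f\lesssim R(0)^{\sigma-1}$, which tends to zero with $s_0$. Thus, within $[0,t_*]$, we have $|e|\lesssim s_0$ before $t_f$ and $|e|\lesssim s_0^{1/a}$ after it. Put $\zeta_M:=\max_{[0,t_*]}\zeta$. Integrating \eqref{slow}, we find
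\[
s_0/2\le|\xi(t_*)-\xi(0)|\lesssim s_0t_f+t_*\big(s_0^{1/a}+\zeta_M\big).
\]
For small $s_0$ this gives
\begin{equation}\label{tstar}
t_*\ge\frac{c\,s_0}{s_0^{1/a}+\zeta_M}.
\end{equation}

(i) Here $R(0)=0$ and $V(0)\lesssim s_0^2$. By \eqref{layer}, $|v|\lesssim s_0^\sigma$ on $[0,t_*]$. Together with \eqref{Vdot}, this yields
\[
\int_0^{t_*}|v|^2\lesssim s_0^{\sigma(1-b)}\int_0^\infty|v|^{1+b}\lesssim s_0^{\sigma+1}.
\]
Then \eqref{Dbound} gives $\zeta_M\lesssim s_0^{\nu_0}$, and the bound follows from \eqref{tstar}.

(ii) By Claim~\ref{cl:V}, $|v(0)|^2+\int_0^\infty|v|^2\lesssim s_0^{1+a}$. So $\zeta_M\lesssim s_0^\nu$, and \eqref{tstar} applies again.

(iii) By the proof of (ii), $t_*$ is at least a constant times a negative power of $s_0$. For small $s_0$, \eqref{layer} therefore gives
\[
m(t_*)\le\max\big\{2Ls_0,\ R(0)\ex^{-\lambda(t_*-t_f)}\big\}=2Ls_0\le4L|\xi(t_*)| .
\]
The solution is slow by Claim~\ref{cl:trap}, with $t_1=t_*$, $\Lambda=4L$ and $\mu=\nu/a$. Finally, the fraction of a ball centered at the origin that lies in $\mathcal K_N$ does not depend on the radius. It tends to one as $N\to\infty$, because the linear map $x\mapsto\Psi_d\tth+Se$ is nonzero.
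\end{proof}

\begin{corollary}[A step with exact estimates]\label{cor:step}
Let $\nu>1$ and $\Psi_d^\top e_*\ne0$. Let $e(0)=\varepsilon e_*$, $v(0)=0$ and $\hat\theta_U(0)=\theta_U$, with $\varepsilon>0$ small. If $\hat\theta_U$ is held constant, then $T\lesssim\varepsilon^{(1-a)/2}$. With adaptation and \eqref{LS}, $T\ge c\,\varepsilon^{1-\min\{\nu,1/a\}}$. With adaptation and \eqref{Kr}, $T=\infty$.
\end{corollary}

\begin{proof}
If $\tth\equiv0$, the proof of Claim~\ref{cl:fast}(i) applies with $\xi$ replaced by zero. So $T\lesssim R(0)^{\sigma-1}\lesssim\varepsilon^{a(\sigma-1)}=\varepsilon^{(1-a)/2}$. Since $Se_*\ne0$, the other two statements are cases of Proposition~\ref{prop:small}.
\end{proof}

\begin{remark}
Propositions 3 and 4 of \cite{CML} derive a uniform settling time from excitation that is uniform on balls of initial states. We do not contradict these implications. However, the loop cannot meet their hypotheses by itself, since $x(0)=0$ gives $\Delta\equiv0$ by \eqref{Dbound}. Proposition~\ref{prop:small}(i) shows that discarding this one initial state does not help. When $\Psi_d\neq0$ and the memory starts empty, no tuning allowed by Assumption~\ref{ass:gains} gives a uniform settling time.
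\end{remark}

\section{Examples}\label{sec:ex}

Both examples use the exponents $a=1/3$ and $b=1/2$ of \cite{CML}, and any $\kappa\le\kappa^*$.

\smallskip\noindent{\bf A pendulum.} Let $n=\imath=\jmath=1$, $\Psi(q)=\sin q$, $q_d=\pi/2$ and $P=K=\Upsilon=1$. Then $A_\pm=\kappa/2$ and $B_\pm=1/2$. For a given excitation level $\zeta\sim\zeta_0t^{-5/4}$, the critical value of $\zeta_0$ in Corollary~\ref{cor:iff} is
\[
\zeta^*=\tfrac25(10\kappa)^{-1/4}.
\]
By \eqref{Eset}, every slow solution satisfies $|e(t)|\sim(2\kappa t)^{-3/2}$.

\smallskip\noindent{\bf The two-link arm of \cite{CML}.} Here $\imath=3$, $\jmath=2$ and $q_d=(2,2)$. Thus $\det\Psi_d=-\sin2\,\sin4\ne0$, $\nu=2+4d>1$ and $\nu_0=9/2+9d$. With either extension, a small error of size $\varepsilon$ in the gravity parameters, starting at rest at $q_d$, takes time at least $c\varepsilon^{-2}$ to settle. With Kreisselmeier's extension, no sufficiently small nonzero step taken from rest with exact estimates settles, and its error has exact order $t^{-3/2}$.

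This is consistent with the FT convergence reported in the simulations of \cite{CML}, which start far from the set-point. The effect is also small in amplitude: by \eqref{layer}, the error that a step of size $\varepsilon$ leaves just after the fast transient is $O(\varepsilon^3)$.

\section{Conclusions}\label{sec:concl}

When the gravity regressor is injective at the set-point, composite adaptation lowers the excitation needed for FT regulation from non-integrability to the borderline decay $t^{-1-b/2}$. Started near the equilibrium with an empty memory, however, the loop supplies very little excitation. If $\Psi_d\ne0$, its settling time is unbounded there. If moreover $\nu>1$, most small errors never settle under Kreisselmeier's extension.

Three points remain open. For $\jmath>1$, the constants in Proposition~\ref{prop:exc}(ii) leave a gap even when $\underline Z=\overline Z$. We have not shown that the exponents in Proposition~\ref{prop:small} are optimal. Finally, we do not know whether Kreisselmeier's extension can make every solution settle when $\nu\le1$.

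\appendix
\section{Proof details}\label{app}

\subsection{Proof of Claim~\ref{cl:V}}

We have $\tanh^2s\le|s|^{1+a}$ and $0\le\ln\cosh s\le|s|^{1+a}$. Hence $V\asymp|e|^{1+a}+|v|^2+|\tth|^2$ for small $\kappa$. Put $f:=\Psi(q)\tth-D_Lv$. From \eqref{clb} and $\dot M=C+C^\top$,
\begin{equation}\label{ids}
\dot E=-v^\top D\sg{v}{b}+v^\top f,\qquad\tfrac{\rm d}{{\rm d}t}(Mv)=C^\top v-P\sg{e}{a}-D\sg{v}{b}+f .
\end{equation}
Therefore
\begin{align*}
\dot V={}&-v^\top D\sg{v}{b}-v^\top D_Lv-\kappa\tanh(e)^\top P\sg{e}{a}-\zeta\,\tth^\top\Upsilon\sg{\tth}{b}\\
&+\kappa\big[v^\top\operatorname{diag}(\operatorname{sech}^2e_i)Mv+\tanh(e)^\top C^\top v-\tanh(e)^\top D\sg{v}{b}\big].
\end{align*}
The first two terms in the bracket add up to at most $(\mu_M+\sqrt nL_c)|v|^2$. Since $|\tanh s|^b\le|s|^a$, Young's inequality bounds the third by $\frac12\tanh(e)^\top P\sg{e}{a}+c|v|^{1+b}$. This proves \eqref{Vdot} for small $\kappa$, with a threshold that does not involve $K$, $\Upsilon$ or $\zeta$. Solutions are thus bounded in forward time. The same identity gives $|\dot V|\lesssim1+V$, so they do not escape in backward time either.

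Since $x$ and $\dot x$ are bounded, \eqref{Vdot} and Barbalat's lemma give $e,v\to0$. By \eqref{clb}, $\dot v$ is a continuous function of $x$, so it is uniformly continuous in time. Barbalat's lemma now gives $\dot v\to0$, and \eqref{clb} gives $\Psi_d\tth\to0$. \qed

\subsection{Proof of Claim~\ref{cl:fast}}

We have $E\asymp\rho^{2\sigma}$ and $|e|^{1+a}|v|\le\rho^{3\sigma}$. So for small $k$, $W\asymp\rho^{3\sigma}$ and $R\asymp\rho$. The function $W$ is continuously differentiable, and \eqref{ids} gives
\[
\dot W\le-Q+c'\rho^{2\sigma}(|f|+|v|^2),
\]
where
\[
Q:=c\rho^\sigma|v|^{1+b}+k\big[c|e|^{1+2a}-c'|e|^a|v|^2-c'|e|^{1+a}|v|^b\big]
\]
and $c$, $c'$ do not depend on $k\le1$. Under the dilation $(e,v)\mapsto(s^{1/a}e,s^\sigma v)$, the functions $\rho$ and $Q$ are homogeneous of degrees $1$ and $2\sigma+1$. On the compact set $\{\rho=1\}$, the bracket is positive near $v=0$, and the first term of $Q$ has a positive lower bound elsewhere. Hence $Q\ge c\rho^{2\sigma+1}$ once $k$ is fixed small enough.

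For $|\tth|\le\Theta$ and $\rho\le1$, we have $f=\xi+O(|e|+|v|)=\xi+O(\rho^\sigma)$. Thus
\[
\dot W\le\rho^{2\sigma}\big(-c\rho+c'|\xi|+c'\rho^\sigma\big).
\]
Since $\sigma>1$, this is at most $-\frac c2\rho^{2\sigma+1}$ when $L|\xi|\le R\le\delta_0$, with $L$ large and $\delta_0$ small. Part (i) follows from $W=R^{3\sigma}$.

In (ii), part (i) shows that $R-g$ is strictly decreasing on any interval on which it is positive. So it cannot become positive after being nonpositive. While it is positive, $\frac{\rm d}{{\rm d}t}R^{\sigma-1}\le-2c_0(\sigma-1)$, which gives the time bound. \qed

\subsection{Proof of Claim~\ref{cl:follow}}

Suppose that the claim fails. Then there are solutions $x_i$, times $t_i$ and numbers $\delta_i\to0$ that satisfy its hypotheses and violate its conclusion. Let $s_i:=|\xi_i(t_i)|$, which tends to zero. Rescale by
\[
(\bar e_i,\bar v_i,\bar\xi_i)(t):=\big(s_i^{-1/a}e_i,\ s_i^{-\sigma}v_i,\ s_i^{-1}\xi_i\big)(t_i+s_i^{\sigma-1}t),\qquad-s_i^{1-\sigma}\le t\le0 .
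\]
These intervals exhaust $(-\infty,0]$. We have $|\bar\xi_i(0)|=1$ and $|\dot{\bar\xi}_i|\le\delta_i|\bar\xi_i|^{2-\sigma}$. So a subsequence of $\bar\xi_i$ converges locally uniformly to a constant unit vector $\bar\xi$. Moreover, $|\bar e_i|^a+|\bar v_i|^b\lesssim\Lambda|\bar\xi_i|$. On compact intervals, \eqref{cl} and \eqref{exps} give
\[
\dot{\bar e}_i=\bar v_i,\qquad M(q_d+s_i^{1/a}\bar e_i)\,\dot{\bar v}_i=-P\sg{\bar e_i}{a}-D\sg{\bar v_i}{b}+\bar\xi_i+O(s_i^{\sigma-1}).
\]
By the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly to a solution of
\[
\dot{\bar e}=\bar v,\qquad M(q_d)\dot{\bar v}=-P\sg{\bar e}{a}-D\sg{\bar v}{b}+\bar\xi .
\]
This solution is bounded on $(-\infty,0]$ and satisfies $|\bar e(0)-h(\bar\xi)|\ge\epsilon$.

Its energy $\frac12\bar v^\top M(q_d)\bar v+\frac1{1+a}\bar e^\top P\sg{\bar e}{a}-\bar\xi^\top\bar e$ is bounded and has derivative $-\bar v^\top D\sg{\bar v}{b}$. Barbalat's lemma, applied twice as $t\to-\infty$, gives $\bar v\to0$ and $\dot{\bar v}\to0$. Hence $(\bar e,\bar v)\to(h(\bar\xi),0)$ as $t\to-\infty$. This point is the unique minimizer of the energy, and the energy is nonincreasing. So $\bar e\equiv h(\bar\xi)$, a contradiction. \qed

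\subsection{Proof of Claim~\ref{cl:exc}}

The state $x$ is bounded, so the gravity columns of $\Omega$ are bounded. In both parameterizations, an inertia column of $\mathcal Y$ has the form $\dot y_1+y_2$ with $|y_1|+|y_2|\lesssim|v|$. Integrating by parts, we see that the columns $\Omega_k$ with $k\le\imath$ satisfy
\begin{equation}\label{Omk}
|\Omega_k(t)|\lesssim|v(t)|+\ex^{-\lambda_1t}|v(0)|+\int_0^t\ex^{-\lambda_1(t-s)}|v(s)|\,{\rm d}s .
\end{equation}
By Young's convolution inequality, $I_k:=\int_0^t|\Omega_k|^2\lesssim|v(0)|^2+\int_0^t|v|^2$ for $k\le\imath$. We show that, for both extensions, $\Phi$ is positive semidefinite and bounded, with $\Phi_{kk}\lesssim I_k$ for $k\le\imath$. Hadamard's inequality $\det\Phi\le\prod_k\Phi_{kk}$ then gives \eqref{Dbound}.

For \eqref{Kr}, these facts follow from $\Phi(t)=\lambda_3\int_0^t\ex^{-\lambda_2(t-s)}\Omega^\top\Omega\,{\rm d}s$. In addition, $|v|\lesssim m^\sigma$, and $m(s)\le\ex^{\lambda(t-s)}m(t)$ for $s\le t$. Since $\sigma\lambda<\lambda_1$, \eqref{Omk} gives $|\Omega_k|\lesssim m^\sigma$. Since $2\sigma\lambda<\lambda_2$, we get $\Phi_{kk}\lesssim m^{2\sigma}$ for $k\le\imath$. Hence $\zeta\le\Delta^{b+d}\lesssim m^{2\sigma\imath(b+d)}=m^{\nu/a}$.

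For \eqref{LS}, let $G:=F^{-1}/z-f_0I$. Differentiation gives
\[
\dot G=\alpha_0\Omega^\top\Omega/z,\qquad G(0)=0,\qquad\Phi=G(f_0I+G)^{-1}.
\]
The eigenvalues $g_i$ of $G$ are thus nonnegative and nondecreasing, and so is $\Delta=\prod_ig_i/(f_0+g_i)$. Also, $0\le\Phi\le I$ and $\Phi\le G/f_0$.

The norm $\|F\|=1/[z(f_0+\min_ig_i)]$ has upper right derivative at most $\beta\|F\|$, so it never exceeds $F_M$. Consequently $1/z\le F_M(f_0+G_{kk})$, and
\[
\dot G_{kk}\le\alpha_0F_M(f_0+G_{kk})|\Omega_k|^2 .
\]
Integrating, we obtain $\Phi_{kk}\le\min\{1,\ex^{\alpha_0F_MI_k}-1\}\lesssim I_k$. \qed

\subsection{Proof of Claim~\ref{cl:trap}}\label{app:trap}

\emph{Step 1: the bound $m\le\Lambda|\xi|$ persists.} Let $[t_1,t_2)$ be the maximal interval on which $m<2\Lambda|\xi|$. Since $R\le m$, equation \eqref{slow} gives
\begin{equation}\label{xidot}
|\dot\xi|\lesssim R^{1/a}+m^\mu\lesssim|\xi|^{1/a}\qquad\text{on }[t_1,t_2).
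\end{equation}
For small $\delta$ this has two consequences. First, $|\dot\xi|\le\lambda|\xi|$, so $\ex^{\lambda t}|\xi|$ is nondecreasing. Second, by \eqref{exps}, Claim~\ref{cl:fast}(ii) applies with $g=\Lambda|\xi|$, so $R\le\Lambda|\xi|$. Hence, on $[t_1,t_2)$,
\[
\ex^{\lambda t}m(t)=\max\Big\{\ex^{\lambda t_1}m(t_1),\ \max_{t_1\le s\le t}\ex^{\lambda s}R(s)\Big\}\le\Lambda\ex^{\lambda t}|\xi(t)| .
\]
If $t_2$ were finite, we would have $\xi(t_2)\ne0$ and $m(t_2)\le\Lambda|\xi(t_2)|$, contrary to maximality. So $t_2=\infty$.

\emph{Step 2: the rate.} Recall that $\xi\to0$. By \eqref{xidot} and Claim~\ref{cl:follow}, $e=h(\xi)+o(|\xi|^{1/a})$ as $t\to\infty$. Also, $\zeta\lesssim|\xi|^\mu=o(|\xi|^{1/a})$. Thus \eqref{slow} becomes
\begin{equation}\label{red}
\dot\xi=-\kappa Sh(\xi)+o(|\xi|^{1/a}).
\end{equation}
The vector $\xi$ lies in $X:=\operatorname{range}\Psi_d=\operatorname{range}S$. Give $X$ the inner product $y_1^\top S^+y_2$, where $S^+$ is the pseudoinverse, and denote its norm by $|\cdot|_S$. For $y\in X$ we have $y^\top S^+Sh(\xi)=y^\top h(\xi)$. Since $\xi^\top h(\xi)\asymp|\xi|^{1+1/a}$, \eqref{red} gives $\frac{\rm d}{{\rm d}t}|\xi|_S^{1-1/a}\asymp1$ for large $t$. So $|\xi|\asymp t^{-\alpha}$ for large $t$, where $\alpha:=a/(1-a)$.

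\emph{Step 3: the profile.} Put $s:=\ln t$ and $\varphi(s):=t^\alpha\xi(t)$. For large $s$, $\varphi$ stays in a compact subset of $X\setminus\{0\}$. As $\alpha+1=\alpha/a$, \eqref{red} reads
\[
\frac{{\rm d}\varphi}{{\rm d}s}=-\nabla J(\varphi)+o(1),\qquad J(\varphi):=\frac{\kappa a}{1+a}\varphi^\top h(\varphi)-\frac\alpha2|\varphi|_S^2 .
\]
Here $\nabla J=\kappa Sh(\varphi)-\alpha\varphi$ is the gradient in $X$.

By \eqref{Eset}, $h$ maps the nonzero critical points of $J$ onto $\mathcal E$. Such points exist, because $J$ is coercive and takes negative values. They satisfy $\alpha|\varphi|_S^2=\kappa\varphi^\top h(\varphi)\asymp|\varphi|^{1+1/a}$, so they are bounded and bounded away from zero. Hence $\mathcal E$ is nonempty and compact.

We finish with a standard argument for perturbed gradient flows; cf.\ \cite{Benaim}. The signs of the coordinates split $X$ into finitely many pieces. Each piece is relatively open in a linear subspace, and the restriction of $J$ to it is $C^\infty$. By Sard's theorem on each piece, the critical values of $J$ form a null set.

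Next, $\frac{\rm d}{{\rm d}s}J(\varphi)=-|\nabla J(\varphi)|_S^2+o(1)$. On a noncritical level set, which is compact, $|\nabla J|_S$ has a positive lower bound. So for large $s$ such a level can only be crossed downward. Since noncritical values are dense, the bounded function $J(\varphi(s))$ converges. It follows that $\int_s^{s+1}|\nabla J(\varphi)|_S^2\to0$, and uniform continuity gives $\nabla J(\varphi(s))\to0$.

Thus every limit point of $\varphi$ is a nonzero critical point of $J$. Since $t^{1/(1-a)}e(t)=h(\varphi(s))+o(1)$, the solution is slow. \qed

\begin{thebibliography}{99}\small

\bibitem{DREM} S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. \emph{IEEE Trans. Automat. Control}, 62(7), 2017.

\bibitem{Arteaga} M. A. Arteaga. On the exact parameter estimation for robot manipulators without persistence of excitation. \emph{IEEE Trans. Automat. Control}, 69(1):410--417, 2024.

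\bibitem{Benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709. Springer, 1999.

\bibitem{Bernuau} E. Bernuau, A. Polyakov, D. Efimov, and W. Perruquetti. Verification of ISS, iISS and IOSS properties applying weighted homogeneity. \emph{Systems Control Lett.}, 62(12), 2013.

\bibitem{Cervantes} L. Cervantes-P\'erez, J. G. Romero, R. Ortega, V. Santib\'a\~nez, and J. Sandoval. Three high performance global tracking composite adaptive controllers for fully actuated Euler--Lagrange systems: experimental validation. arXiv:2609.27010, 2026.

\bibitem{CML} E. Cruz-Zavala, J. A. Moreno, and A. Lor\'ia. On composite adaptive continuous finite-time control of a class of Euler--Lagrange systems. arXiv:2605.08751, 2026.

\bibitem{DoslyRehak} O. Do\v sl\'y and P. \v Reh\'ak. \emph{Half-Linear Differential Equations}. Elsevier, 2005.

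\bibitem{Hille} E. Hille. Non-oscillation theorems. \emph{Trans. Amer. Math. Soc.}, 64:234--252, 1948.

\bibitem{Hong} Y. Hong, Y. Xu, and J. Huang. Finite-time control for robot manipulators. \emph{Systems Control Lett.}, 46(4), 2002.

\bibitem{Karafyllis} I. Karafyllis, A. Aslanidis, and M. Krstic. Adaptive regulation with global KL guarantees. arXiv:2301.04300, 2023.

\bibitem{Kreis} G. Kreisselmeier. Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Automat. Control}, 22(1), 1977.

\bibitem{LoriaPanteley} A. Lor\'ia and E. Panteley. Uniform exponential stability of linear time-varying systems: revisited. \emph{Systems Control Lett.}, 47(1), 2002.

\bibitem{Nehari} Z. Nehari. Oscillation criteria for second-order linear differential equations. \emph{Trans. Amer. Math. Soc.}, 85:428--445, 1957.

\bibitem{LS} R. Ortega, J. G. Romero, and S. Aranovskiy. A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor. \emph{Systems Control Lett.}, 169, 2022.

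\bibitem{SlotineLi} J.-J. E. Slotine and W. Li. Composite adaptive control of robot manipulators. \emph{Automatica}, 25(4), 1989.

\bibitem{Tomei} P. Tomei. Adaptive PD controller for robot manipulators. \emph{IEEE Trans. Robot. Automat.}, 7(4), 1991.

\bibitem{Wang} J. Wang, D. Efimov, and A. Bobtsov. On robust parameter estimation in finite-time without persistence of excitation. \emph{IEEE Trans. Automat. Control}, 65(4), 2020.

\bibitem{Zimenko} K. Zimenko, D. Efimov, and A. Polyakov. Adaptive finite-time and fixed-time control design using output stability conditions. arXiv:2105.07893, 2021.

\end{thebibliography}

\end{document}
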